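\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Q}{\widehat{\mathcal Q}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Necessary and Sufficient Conditions for the Consistency of E-Divisive Change Point Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The E-Divisive procedure of Matteson and James locates changes in the distribution of an independent multivariate sequence, using Euclidean distances raised to a power $\alpha\in(0,2)$. Its consistency was established under a moment of order $\alpha$. We find the exact condition. Let $W$ be the smaller of $|X|^\alpha$ and $|X'|^\alpha$, for independent observations $X,X'$ from one segment. With a fixed minimum cluster size, the estimated locations are strongly consistent if and only if $E(W\log^+W)<\infty$ in every segment. The critical tail index is therefore $\alpha/2$. When the population divergences are finite, we also characterize consistency in probability, for every minimum cluster size that is negligible relative to the sample size. The location errors are bounded in probability as soon as $EW<\infty$. Finally, we give stopping rules that recover the number of change points under the condition for strong consistency.
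\end{abstract}

\noindent{\bf KEY WORDS:} Bisection; Energy distance; Heavy tails; Permutation tests; $U$-statistics.

\section{Introduction}

Change point analysis divides a time-ordered sample into stretches that share a distribution. A standard nonparametric tool for multivariate data is the E-Divisive procedure of \citet{MJ}. It splits the sample repeatedly, each time maximizing the energy statistic of \citet{SR} with exponent $\alpha\in(0,2)$. Its applications include copy number profiles and stock returns, in which extreme observations are common. It is therefore useful to know how heavy the tails may be.

Theorem 8 of \citet{MJ} states that, with $T$ observations and a finite moment of order $\alpha$, the estimated change fraction converges almost surely to the set of maximizers of a population criterion. It gives no rate. Its proof concerns ordinary bisection with a growing minimum cluster size, whereas the procedure also searches over the right end of the second sample and is run with a fixed minimum size.

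Errors of order $O_P(1)$ are known for other nonparametric estimators; see \citet{Dum} and \citet{BWZ} for one change, and \citet{Dor} for $U$-statistic estimators of several changes. The closest result to ours is Theorem 3.4 of \citet{BHT}. It gives the correct number of changes and $O_P(1)$ errors for bisection with a squared-distance energy statistic in a Hilbert space, and it allows serial dependence. It assumes more than four moments in that space, which for the E-Divisive statistic amounts to a moment of order greater than $2\alpha$. \citet{GA} analyze kernel segmentation for bounded kernels, and obtain slower rates under a variance condition that here amounts to a moment of order $\alpha$. Procedures built on bounded statistics \citep{PYWR,MC} avoid the issue of tails, but their theory does not cover E-Divisive. \citet{Song} gives a recent review. We know of no earlier consistency result for E-Divisive below the moment of order $\alpha$, and of no necessary condition.

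Let $X_a,X_a'$ be independent observations from the $a$th segment, and put $W_a=|X_a|^\alpha\wedge|X_a'|^\alpha$. Our main result, Theorem \ref{strong}, is that E-Divisive with a fixed minimum cluster size is strongly consistent \emph{if and only if}
\begin{equation}\label{LlogL}
E(W_a\log^+W_a)<\infty\quad\text{for every }a.
\end{equation}
No other assumption is placed on the distributions. Any moment of order above $\alpha/2$ implies \eqref{LlogL}. For instance, with the usual choice $\alpha=1$, Student $t$ observations are admissible exactly when they have more than $1/2$ degree of freedom, which includes the Cauchy case. Theorem \ref{weak} gives the exact condition for consistency in probability when the divergences are finite. Theorem \ref{rate} improves the error from $o(T)$ to $O_P(1)$ under the condition $EW_a<\infty$, for which a moment of order $\alpha/2$ suffices.

Sufficiency rests on a cancellation: the statistic responds to \emph{pairs} of large observations. This cancellation is known for distance covariance \citep{Lyons,Janson}, and \citet{Janson} also considers refinements of moment conditions in Lorentz spaces. \citet{SSGF} observed that the kernel form of the population energy distance needs only half the moments. What we add is a maximal inequality over all time intervals under a first moment of the kernel, together with a matching lower bound, which shows that one pair of large, nearby observations captures the estimate.

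Section \ref{method} recalls the procedure, and Section \ref{cons} proves the necessary and sufficient conditions. Sections \ref{ratesec} and \ref{numbersec} treat the rate of convergence and the number of change points. Section \ref{concl} discusses the scope of the results.

\section{Methodology}\label{method}

Let $Z_1,\dots,Z_T\in\mathbb R^d$ be the observations, and fix $\alpha\in(0,2)$. An interval of times is a set $(s,e]=\{s+1,\dots,e\}$. A prime on a random vector denotes an independent copy.

\subsection{The Divergence Measure and Its Kernel}

By \citet{SR}, there is a constant $c_{d,\alpha}>0$ such that the weight $w(\theta)=c_{d,\alpha}|\theta|^{-d-\alpha}$ satisfies $\int(1-\cos\theta\cdot x)\,w(\theta)\,d\theta=|x|^\alpha$ for all $x\in\mathbb R^d$. Let $\mathbb H=L^2(w)$, with real inner product $\ip fg=\operatorname{Re}\int f\bar g\,w$. Let $\Phi(x)\in\mathbb H$ be the function $\theta\mapsto e^{i\theta\cdot x}-1$. Then
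$$K(x,y):=\ip{\Phi(x)}{\Phi(y)}=|x|^\alpha+|y|^\alpha-|x-y|^\alpha .$$
The divergence between distributions with characteristic functions $\phi,\tilde\phi$ is $\|\phi-\tilde\phi\|^2\in[0,\infty]$.

For $A=(s,\tau]$ and $B=(\tau,\kappa]$, of sizes $n_1,n_2\ge2$, the scaled sample divergence is
$$\Q(s,\tau,\kappa)=\frac{n_1n_2}{n_1+n_2}\Bigg[\sum_{i\in A,\,j\in B}\frac{2|Z_i-Z_j|^\alpha}{n_1n_2}-\sum_{i\ne j\in A}\frac{|Z_i-Z_j|^\alpha}{n_1(n_1-1)}-\sum_{i\ne j\in B}\frac{|Z_i-Z_j|^\alpha}{n_2(n_2-1)}\Bigg].$$
Express the between-sample sum through the sums within $A\cup B$, $A$ and $B$. This gives
\begin{equation}\label{QV}
\Q(s,\tau,\kappa)=\Big(1-\frac1{\kappa-s}\Big)\big[V(A)+V(B)-V(A\cup B)\big],\qquad V(A)=\sum_{i\ne j\in A}\frac{K(Z_i,Z_j)}{|A|-1},
\end{equation}
because the terms $|x|^\alpha+|y|^\alpha$ of $K$ contribute $2\sum_{i\in A}|Z_i|^\alpha$ to $V(A)$, and these sums cancel.

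\subsection{Hierarchical Estimation}

Fix a minimum cluster size $m\ge2$, and begin with the single cluster $(0,T]$. At step $j$, E-Divisive maximizes $\Q(s,\tau,\kappa)$ over the current clusters $(s,e]$ and over $\tau,\kappa$ with $\tau-s\ge m$, $\kappa-\tau\ge m$ and $\kappa\le e$. We break ties lexicographically. Denote the maximizer by $(\hat s_j,\hat\tau_j,\hat\kappa_j)$ and the maximum by $\hat q_j$. The chosen cluster is then split at $\hat\tau_j$. Multiplying the data by a positive constant does not change the estimates. \emph{Ordinary bisection} is the variant that imposes $\kappa=e$.

\subsection{Stopping Rules}

The \emph{permutation rule} of \citet{MJ} draws $R$ independent uniform permutations within the current clusters, and recomputes the maximum $\hat q_j^{(r)}$ for each. It accepts $\hat\tau_j$ at level $p$ if $\#\{r:\hat q_j^{(r)}\ge\hat q_j\}/(R+1)<p$. We also consider the \emph{threshold rule}, which accepts $\hat\tau_j$ if $\hat q_j>T/\log T$. In both cases, $\hat k$ is the number of estimates accepted before the first rejection.

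\section{Consistency}\label{cons}

We first study the locations, running the procedure for as many steps as there are change points. The following assumption is in force in every statement below.

\begin{asm}\label{model}
Let $k\ge1$, let $0=\gamma_0<\gamma_1<\dots<\gamma_{k+1}=1$, and put $\tau_a=\lfloor\gamma_aT\rfloor$. Let $F_0,\dots,F_k$ be arbitrary distributions on $\mathbb R^d$ with $F_a\ne F_{a+1}$. Let $X_{a,s}\sim F_a$, $s\ge1$, be mutually independent. The sample of size $T$ is given by $Z_{\tau_a+s}=X_{a,s}$ for $1\le s\le\tau_{a+1}-\tau_a$. The minimum cluster size satisfies $2\le m=m_T=o(T)$.
\end{asm}

The joint construction for different $T$ matters only for almost sure statements. Let $\hat\tau_{(1)}<\dots<\hat\tau_{(k)}$ be the first $k$ estimates in increasing order, and put
$$e_T=\max_{1\le a\le k}|\hat\tau_{(a)}-\tau_a|,\qquad \epsilon_0=\min_a(\gamma_{a+1}-\gamma_a)/10 .$$
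Let $X_a\sim F_a$ have characteristic function $\phi_a$, and let $a(t)$ be the segment that contains $t$. We say that \emph{the divergences are finite} if $\|\phi_a-\phi_{a+1}\|<\infty$ for all $a$. The tails enter through
$$G(u)=\max_aP(|X_a|^\alpha>u),\quad I(U)=\int_0^UG^2,\quad S(U)=\sup_{u\le U}uG(u)^2,\quad \rho_T=\int_{Tm_T}^{T^2}G^2 .$$
An integral whose lower limit exceeds its upper limit is zero. Since $G$ is nonincreasing, $S(U)\le I(U)$. Since $G(u)^2=\max_aP(W_a>u)$, all $EW_a$ are finite exactly when $I(\infty)<\infty$, and \eqref{LlogL} is equivalent to $\int_1^\infty G(u)^2\log u\,du<\infty$. Constants $c,C>0$ may change between lines and depend only on $d,\alpha,k$ and the $\gamma_a$. The symbols $O$ and $o$ may also depend on the $F_a$.

We use the reverse martingale maximal inequality: for exchangeable $Y_1,\dots,Y_n\ge0$,
\begin{equation}\label{exch}
P\Big(\max_{r\le n}r^{-1}\sum_{t\le r}Y_t>\lambda\Big)\le EY_1/\lambda .
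\end{equation}
It implies that, for a fixed time $t$ and a function $g\ge0$,
\begin{equation}\label{HL}
P\Big(\max_{A\ni t,\ |A|\ge2}\frac1{|A|-1}\sum_{s\in A\setminus\{t\}}g(Z_s)>\lambda\Big)\le\frac2\lambda\sum_aEg(X_a).
\end{equation}
To see this, dominate the $g(Z_s)$ by iid copies of $\sum_ag(X_a)$, and apply \eqref{exch} on each side of $t$.

\subsection{Moment Bounds}

Put $b=1\wedge\alpha^{-1}\in(1/2,1]$, $\eta=2b-1$, and $\omega(u,v)=(u\vee v)^{1-b}(u\wedge v)^b$. The upper bound below is a form of Lemma 3.2 of \citet{Janson}.

\begin{lem}\label{kernel}
For all $x,y$ we have $|K(x,y)|\le5\,\omega(|x|^\alpha,|y|^\alpha)$. If $x\cdot y\ge\frac34|x||y|$, then $K(x,y)\ge\frac14\omega(|x|^\alpha,|y|^\alpha)$.
\end{lem}
\begin{proof}
By symmetry and homogeneity, take $|x|=1\ge r=|y|$, so that $\omega=r^{\alpha\wedge1}$. The quantity $|1-|x-y|^\alpha|$ is at most $r^\alpha$ if $\alpha\le1$, and at most $4r$ if $\alpha>1$. This gives the upper bound. Under the angle condition, $|x-y|^2\le1-r/2$. Hence $|x-y|^\alpha\le1-\alpha r/4$ and $K(x,y)\ge r^\alpha+\alpha r/4$.
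\end{proof}

For $0<U\le\infty$, let $X^U=X\one\{|X|^\alpha\le U\}$. For $v>0$, define
$$\psi_v(h)=h\,(1\wedge h/v)^\eta,\qquad\Psi_U(v)=\int_0^UG(u)^2(1\wedge u/v)^\eta\,du,$$
and set $\psi_0(h)=h$ and $\Psi_U(0)=I(U)$.

\begin{lem}\label{mom}
The following hold for all $a,a'$.
\begin{enumerate}
\item[(i)] $E\psi_v\big(|K(X_a^U,X_{a'}'^{\,U})|\big)\le C\Psi_U(v)$ for $v\ge0$.
\item[(ii)] $E|K(z,X_a^U)|\le C S(U)^{1/2}\,v^{1-b}(v\wedge U)^{b-1/2}$, in which $v=|z|^\alpha$.
\item[(iii)] For $U<\infty$,
$$\big\|E\Phi(X_a^U)-(\phi_a-1)\one\{|\theta|>U^{-1/\alpha}\}\big\|+U^{-1/2}E\|\Phi(X_a^U)\|^2\le CS(U)^{1/2}.$$
If $uG(u)^2\to0$ as $u\to\infty$, the left side tends to zero as $U\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) We have $\psi_v(th)\le t\psi_v(h)$ for $t\le1$, and $\psi_v(th)\le t^{2b}\psi_v(h)$ for $t\ge1$. For integers $j\ge l$, it follows that $\psi_v(\omega(2^j,2^l))$ is at most $2^{-b(j-l)}\psi_v(2^j)$, and also at most $2^{2b(1-b)(j-l)}\psi_v(2^l)$. It is therefore at most their geometric mean,
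$$2^{-b\eta(j-l)/2}\{\psi_v(2^j)\psi_v(2^l)\}^{1/2}.$$
Put $y_j=\psi_v(2^j)^{1/2}G(2^j)\one\{2^j<U\}$. Split the expectation according to the ranges $(2^j,2^{j+1}]$ that contain the $\alpha$th powers of the two norms. By Lemma \ref{kernel}, it is at most
$$C\sum_{j,l}2^{-b\eta|j-l|/2}y_jy_l\le C\sum_jy_j^2\le C\sum_{2^j<U}\int_{2^{j-1}}^{2^j}G(u)^2(1\wedge u/v)^\eta\,du .$$

(ii) The expectation is at most $5\int_0^U\partial_u\omega(v,u)\,G(u)\,du$. The derivative is $bv^{1-b}u^{b-1}$ for $u<v$, and $(1-b)v^bu^{-b}$ for $u>v$. Insert $G(u)\le(S(U)/u)^{1/2}$ and integrate, using $b>1/2$.

(iii) Let $r=U^{1/\alpha}$. The function inside the first norm is bounded by $|\theta|E(|X_a|\wedge r)$ for $|\theta|\le1/r$. Elsewhere it is bounded by $2P(|X_a|>r)\le2E(|X_a|\wedge r)/r$. Now $\int_{|\theta|\le1/r}|\theta|^2w=Cr^{\alpha-2}$ and $\int_{|\theta|>1/r}w=Cr^\alpha$. Also $\|\Phi(x)\|^2=2|x|^\alpha$. The left side is thus at most
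$$Cr^{\alpha/2-1}\int_0^rG(t^\alpha)\,dt+2U^{-1/2}\int_0^UG(u)\,du,$$
which gives both claims.
\end{proof}

Call $U$ \emph{admissible} if $I(U)<\infty$. For finite $U$, put $\mu_a=E\Phi(X_a^U)$. If $I(\infty)<\infty$, then Lemma \ref{mom}(i) and dominated convergence show that $\ip{E\Phi(X_a^U)}{E\Phi(X_a^{U'})}\to EK(X_a,X_a')$ as $U,U'\to\infty$. These vectors therefore converge in $\mathbb H$, necessarily to their pointwise limit $\phi_a-1$. We take this limit as $\mu_a$ for $U=\infty$. In particular, $I(\infty)<\infty$ implies that the divergences are finite. By Lemma \ref{mom}(i),(ii) and dominated convergence, every admissible $U$ satisfies
\begin{equation}\label{embed}
\ip{\Phi(z)}{\mu_a}=EK(z,X_a^U),\qquad\ip{\mu_a}{\mu_{a'}}=EK(X_a^U,X_{a'}'^{\,U}).
\end{equation}

\subsection{Uniform Convergence}

Fix an admissible $U$ and a reference vector $\mu_*\in\mathbb H$. Put $\xi_t=\Phi(Z_t^U)-\mu_{a(t)}$ and $\nu_t=\mu_{a(t)}-\mu_*$. Define $V_\nu$, $V_{\nu\xi}$ and $V_\xi$ by replacing $K(Z_i,Z_j)$ in $V$ with $\ip{\nu_i}{\nu_j}$, $\ip{\nu_i}{\xi_j}$ and $\ip{\xi_i}{\xi_j}$, respectively. For the truncated sample $(Z_t^U)$,
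\begin{equation}\label{dec}
V(A)=V_\nu(A)+2V_{\nu\xi}(A)+V_\xi(A)+\sum_{t\in A}\big(2\ip{\mu_*}{\nu_t+\xi_t}+\|\mu_*\|^2\big),
\end{equation}
and the last sum cancels in \eqref{QV}. Let $\bar\nu_A$ be the average of $\nu_t$ over $A$, and put
$$D=\max_a\|\mu_a-\mu_*\|^2,\qquad\Lambda=\max_{a,A}\Big|\sum_{t\in A}\ip{\mu_a-\mu_*}{\xi_t}\Big|,\qquad\Xi=\max_{|A|\ge m}|V_\xi(A)|.$$
We have $V_\nu(A)=|A|\|\bar\nu_A\|^2-\sum_{t\in A}\|\nu_t-\bar\nu_A\|^2/(|A|-1)$, and $A\setminus\{i\}$ consists of at most two intervals. Hence
\begin{equation}\label{parts}
\big|V_\nu(A)-|A|\|\bar\nu_A\|^2\big|\le2D,\qquad|V_{\nu\xi}(A)|\le4\Lambda .
\end{equation}
For the truncated sample, and $A=(s,\tau]$, $B=(\tau,\kappa]$ of size at least $m$, it follows that
\begin{equation}\label{main}
\Big|\Q(s,\tau,\kappa)-\frac{|A||B|}{|A|+|B|}\|\bar\nu_A-\bar\nu_B\|^2\Big|\le C(D+\Lambda+\Xi).
\end{equation}
For finite $U$, Doob's inequality gives
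\begin{equation}\label{lin}
E\Lambda^2\le16DT\max_aE\|\Phi(X_a^U)\|^2 .
\end{equation}

\begin{lem}\label{maxineq}
For admissible $U$ and all $\lambda>0$,
$$P(\Xi>\lambda)\le CT\lambda^{-1}\Psi_U(\lambda m).$$
The bound also holds after any nonrandom rearrangement of the observations. It also holds for the maximum of $\Xi$ over all sample sizes up to $T$, with $U$ and $m$ held fixed.
\end{lem}
\begin{proof}
We omit the superscript $U$ and write $K_{aa'}=K(X_a,X'_{a'})$. For $f=f(Z_i,Z_j)$ with $i\neq j$, put $\pi_{ij}f=f-E(f|Z_i)-E(f|Z_j)+Ef$. By \eqref{embed}, $\ip{\xi_i}{\xi_j}=\pi_{ij}K$.

Fix a scale $n\in\{m,2m,4m,\dots\}$ with $n\le T$, and let $K_n=K\one\{|K|\le\lambda n\}$. Every interval with $n\le|A|<2n$ lies in one of the at most $2T/n$ blocks $B_l=(ln,(l+3)n]\cap(0,T]$, $0\le l<T/n$. Within a block, consider $M(s,e)=\sum_{s<i<j\le e}\pi_{ij}K_n$. This is a martingale in $e$, so $\max_s|M(s,e)|$ is a submartingale. For fixed $e$, it is a martingale as $s$ decreases. Its summands are orthogonal. Two applications of Doob's inequality give
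$$E\max_{s,e}M(s,e)^2\le Cn^2\sum_{a,a'}E\big(K_{aa'}^2\one\{|K_{aa'}|\le\lambda n\}\big).$$
Call a block bad if $\max|M(s,e)|>\lambda n/8$, or if it contains $i\ne j$ with $|K(Z_i,Z_j)|>\lambda n$. The probability that some block at some scale is bad is at most
$$CT\sum_{a,a'}E\sum_nn\Big(1\wedge\frac{K_{aa'}^2}{\lambda^2n^2}\Big)\le\frac{CT}\lambda\sum_{a,a'}E\Big[|K_{aa'}|\Big(1\wedge\frac{|K_{aa'}|}{\lambda m}\Big)\Big]\le\frac{CT}\lambda\Psi_U(\lambda m),$$
by summing geometric series and applying Lemma \ref{mom}(i).

Suppose that no block is bad and that $n\le|A|<2n$. The contribution of $K_n$ to $|V_\xi(A)|$ is at most $\lambda/2$. The kernel $K-K_n$ vanishes on the pairs in $A$, so only its centering terms contribute. Put $\Gamma(z)=\sum_aE[|K(z,X_a)|\one\{|K(z,X_a)|>\lambda m\}]$. Those terms contribute at most $\sum_{t\le T}\{2\Gamma(Z_t)+E\Gamma(Z_t)\}$. This sum depends on neither $A$ nor $n$, and its mean is at most $CT\Psi_U(\lambda m)$. Markov's inequality proves the bound. The order of the distributions was not used, so the second claim follows too.

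For the last claim, an interval in a sample of size at most $T$ is a concatenation of runs $(X_{a,s})_{s\in A_a}$. Each $A_a$ is an interval in $(0,T]$, and all but the first begin at $1$. At scale $n$, the sum over its pairs splits into at most $(k+1)^2$ sums. Each is either over the pairs of one run, with $A_a\subset B_l$, or over a product $A_a\times A_{a'}\subset B_l\times B_0$ with $a<a'$. A sum of the second kind is a difference of two sums over rectangles that start at the lower corner of $B_l\times B_0$. Doob's inequality in each coordinate gives the same second moment bound for their maximum. There are at most $CT/n$ blocks and products, each with at most $9n^2$ pairs. The argument above therefore applies, with $\lambda n/\{8(k+1)^2\}$ in place of $\lambda n/8$, and with $\Gamma$ summed over all $X_{a,s}$, $s\le T$.
\end{proof}

Suppose that the divergences are finite. For $0\le s<x\le1$, let $\bar\phi_{s,x}$ be the average over $(s,x]$ of the step function equal to $\phi_a$ on $(\gamma_a,\gamma_{a+1}]$. The population criterion is
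$$q(s,x,y)=\frac{(x-s)(y-x)}{y-s}\|\bar\phi_{s,x}-\bar\phi_{x,y}\|^2,\qquad0\le s\le x\le y\le1,$$
with $q=0$ if $x\in\{s,y\}$. It is continuous. Put
$$\Delta_T=\max_{\tau-s\ge m,\ \kappa-\tau\ge m}\big|T^{-1}\Q(s,\tau,\kappa)-q(s/T,\tau/T,\kappa/T)\big|.$$

\begin{lem}\label{unif}
\begin{enumerate}
\item[(i)] If the divergences are finite and $\rho_T\to0$, then $\Delta_T\to0$ in probability.
\item[(ii)] If \eqref{LlogL} holds, then $\Delta_T\to0$ almost surely.
\item[(iii)] If $I(\infty)<\infty$, then, with $U=\infty$ and $\mu_*=0$, we have $\max_{|A|\ge m}\big|V(A)-|A|\|\bar\nu_A\|^2\big|=o_P(T)$.
\end{enumerate}
\end{lem}
\begin{proof}
If $\mu_a-\mu_0\to\phi_a-\phi_0$ for all $a$, then the deterministic term in \eqref{main}, divided by $T$, approaches $q$ uniformly. For (i) and (ii) it then suffices to show that $D+\Lambda+\Xi=o(T)$.

(i) Since $(T^2-Tm)G(T^2)^2\le\rho_T$, we have $uG(u)^2\to0$. Take $U=T^2$ and $\mu_*=\mu_0$. Truncation alters the sample with probability at most $TG(T^2)\to0$. Lemma \ref{mom}(iii) gives $\mu_a-\mu_0\to\phi_a-\phi_0$, so $D=O(1)$. Together with \eqref{lin}, it also gives $\Lambda=o_P(T)$. For $0<\epsilon<1$, Lemma \ref{maxineq} yields
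$$P(\Xi>\epsilon T)\le C\epsilon^{-1-\eta}\Big(\rho_T+\int_0^{Tm}G(u)^2\Big(\frac u{Tm}\Big)^\eta du\Big)\to0 .$$

(ii) Take $U=\infty$ and $\mu_*=0$. By \eqref{embed}, the variables $\ip{\mu_{a'}}{\Phi(X_{a,s})-\mu_a}$, $s\ge1$, are iid, integrable and centered. The strong law gives $\Lambda=o(T)$ almost surely. Also,
$$\sum_{n\ge1}\Psi_\infty(\epsilon2^n)=O\Big(\int_0^\infty G(u)^2(1+\log^+u)\,du\Big)<\infty .$$
Apply the last part of Lemma \ref{maxineq} with $m=2$, $T=2^n$ and $\lambda=\epsilon2^{n-1}$. The Borel--Cantelli lemma gives $\Xi=o(T)$ almost surely.

(iii) The argument for $\Lambda$ is unchanged, and $\Xi=o_P(T)$ because $\Psi_\infty(\epsilon T)\to0$. Now use \eqref{dec} and \eqref{parts}.
\end{proof}

\subsection{Multiple Change Points}

In this subsection the divergences are finite. The first lemma follows the analysis of the population criterion by \citet{Ven} and the convexity argument of \citet{MJ}.

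\begin{lem}\label{convex}
If $(s,y)$ contains some $\gamma_a$, then $\max_xq(s,x,y)>0$. Whenever this maximum is positive, every maximizer is some $\gamma_a\in(s,y)$. At such a point, the left derivative in $x$ is positive and the right derivative is negative.
\end{lem}
\begin{proof}
If $q(s,\cdot,y)\equiv0$, then $\bar\phi_{s,x}=\bar\phi_{s,y}$ for all $x$, which excludes a change in $(s,y)$. For $x\in[\gamma_a,\gamma_{a+1}]\cap(s,y)$, the vectors $f=(x-s)(\bar\phi_{s,x}-\phi_a)$ and $g=(y-x)(\bar\phi_{x,y}-\phi_a)$ do not depend on $x$. Moreover,
\begin{equation}\label{deriv}
q=\frac{\|f\|^2}{x-s}+\frac{\|g\|^2}{y-x}-\frac{\|f+g\|^2}{y-s},\qquad\partial_xq=\|\bar\phi_{x,y}-\phi_a\|^2-\|\bar\phi_{s,x}-\phi_a\|^2 .
\end{equation}
So on each such piece, $q$ is either identically zero or strictly convex. The claims follow.
\end{proof}

Let $q_0>0$ be the smallest value of $\max_xq(\gamma_a,x,\gamma_{a'})$ over $a'\ge a+2$.

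\begin{lem}\label{algo}
Along any sequence of samples with $\Delta_T\to0$, we have $e_T/T\to0$. For $j\le k$, every limit point $(s,x,y)$ of $(\hat s_j,\hat\tau_j,\hat\kappa_j)/T$ satisfies $q(s,x,y)=\max_{x'}q(s,x',y)\ge q_0$.
\end{lem}
\begin{proof}
It suffices to consider subsequences along which all $k$ rescaled triples converge, to $(s_j,x_j,y_j)$ say. Suppose that $x_1,\dots,x_{j-1}$ are distinct elements of $\{\gamma_1,\dots,\gamma_k\}$, with $j\le k$. Some cluster at step $j$ then has rescaled endpoints tending to $\gamma_a,\gamma_{a'}$ with $a'\ge a+2$. Since $m=o(T)$ and $\Delta_T\to0$, we obtain $q(s_j,x_j,y_j)\ge q_0$, and $x_j$ maximizes $q(s_j,\cdot,y_j)$. By Lemma \ref{convex}, $x_j$ is a change fraction in $(s_j,y_j)$. No earlier estimate lies strictly between $\hat s_j$ and $\hat\kappa_j$, so $x_j$ differs from $x_1,\dots,x_{j-1}$. Induction completes the proof.
\end{proof}

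\subsection{Spurious Change Points}

We now turn to lower bounds. For $y\ge1/\epsilon_0$, call a pair of times $(i,j)$ \emph{$y$-dominant} if $i$ lies in the middle third of a segment and
$$m\le j-i\le T/y,\qquad|Z_i|^\alpha\wedge|Z_j|^\alpha>yT(j-i),\qquad Z_i\cdot Z_j\ge\tfrac34|Z_i||Z_j| .$$
For large $T$, such an $i$ is at least $3\epsilon_0T$ away from each of $\tau_0,\dots,\tau_{k+1}$, and $j$ is in the same segment. Let $N_y$ be the number of $y$-dominant pairs, and put
$$\Omega_y=\Big\{N_y\ge1,\ \min_a|\hat\tau_1-\tau_a|\ge\epsilon_0T\Big\}.$$
On $\Omega_y$ we have $e_T\ge\epsilon_0T$.

\begin{lem}\label{lower}
There are constants $L\ge1/\epsilon_0$ and $T_0$, depending only on $d,\alpha,k$ and the $\gamma_a$, with the following property. Let $T\ge T_0$, $U=T^2$ and $\mu_*=\mu_0$. Suppose that $S(T^2)\le1/100$, and that $x\ge1$ satisfies $D\le x$ and $\Psi_{T^2}(xTm)\le x$. Then, with $y=Lx$,
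$$P(\Omega_y)\ge\frac12EN_y\ge\frac cx\int_{yTm}^{T^2}G(u)^2\,du .$$
\end{lem}
\begin{proof}
Partition the unit sphere into $C$ sets, within each of which all inner products are at least $3/4$. By the Cauchy--Schwarz inequality, an eligible pair at distance $\ell$ in segment $a$ is dominant with probability at least $cP(|X_a|^\alpha>yT\ell)^2$. Hence $EN_y\ge cT\sum_{m\le\ell\le T/y}G(yT\ell)^2$. Since $G$ is nonincreasing, this gives the second inequality.

\emph{Step 1: a typical sample.} There is a constant $C_1\ge1$, not depending on $L$, such that with probability at least $0.7$ no observation is truncated and
\begin{equation}\label{quiet}
|\Q(0,\tau,\kappa)|\le C_1xT\ \ \text{if }\tau,\kappa-\tau\ge m,\qquad|K(Z_s,Z_t)|\le C_1xT(t-s)\ \ \text{if }t-s\ge m .
\end{equation}
Indeed, truncation has probability at most $TG(T^2)\le0.1$. The deterministic term in \eqref{main} is at most $xT$. By \eqref{lin} and Lemma \ref{mom}(iii), $E\Lambda^2\le CxT^2$. For $\lambda\ge xT$, Lemma \ref{maxineq} gives $P(\Xi>\lambda)\le CxT/\lambda$. Finally, by Lemma \ref{mom}(i),
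$$\sum_{t-s\ge m}P\big(|K(Z_s^U,Z_t^U)|>\lambda(t-s)\big)\le CT\lambda^{-1}\Psi_U(\lambda m)\le CxT/\lambda .$$

\emph{Step 2: the interaction of a dominant pair with the other observations.} Fix $(i,j)$, and condition on values of $Z_i,Z_j$ that make it $y$-dominant. Put $\ell=j-i$, $v=|Z_i|^\alpha\vee|Z_j|^\alpha$ and $\sigma=K(Z_i,Z_j)/\ell$. By Lemma \ref{kernel} and $\ell\le T$,
\begin{equation}\label{sigma}
\sigma\ge\frac{yT}4,\qquad\sigma\ge\frac{v^{1-b}(yT\ell)^b}{4\ell}\ge\frac{y^bv^{1-b}T^{2b-1}}4 .
\end{equation}
Let $\tilde Z$ be the sample with $Z_i,Z_j$ replaced by independent copies. Its conditional law is the original law of the sample. Define
$$H_t(z)=\max_{A\ni t,\ |A|\ge2}\frac1{|A|-1}\sum_{s\in A\setminus\{t\}}|K(z,\tilde Z_s^U)|,$$
and put $H=H_i(Z_i)+H_j(Z_j)+H_i(\tilde Z_i^U)+H_j(\tilde Z_j^U)$. By \eqref{HL} and Lemma \ref{mom}(ii),
$$P(H_t(z)>\sigma/400)\le C|z|^{\alpha(1-b)}T^{2b-1}/\sigma .$$
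By \eqref{sigma}, this is at most $Cy^{-b}$ if $|z|^\alpha\le v$, and at most $C/y$ if $|z|^\alpha\le T^2$. The function $H_t$ does not involve $\tilde Z_t$. Hence $P(H>\sigma/100)\le CL^{-b}\le0.2$ for large $L$. So, with conditional probability at least $1/2$, the sample $\tilde Z$ has the properties in Step 1 and $H\le\sigma/100$. We work on this event.

\emph{Step 3: the pair captures the estimate.} For each interval $A$, the values of $V(A)$ for $Z$ and $\tilde Z$ differ by $2\sigma\ell\,\one\{i,j\in A\}/(|A|-1)$, up to an error of at most $2H$. With $A=(0,\tau]$ and $B=(\tau,\kappa]$, put
$$g(\tau,\kappa)=2\ell\Big(1-\frac1\kappa\Big)\Big[\frac{\one\{i,j\in A\}}{|A|-1}+\frac{\one\{i,j\in B\}}{|B|-1}-\frac{\one\{j\le\kappa\}}{\kappa-1}\Big].$$
By \eqref{QV}, \eqref{quiet} and \eqref{sigma}, every allowed $(\tau,\kappa)$ satisfies
$$|\Q(0,\tau,\kappa)-\sigma g(\tau,\kappa)|\le C_1xT+6H\le\sigma/4$$
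for large $L$. The choice $(\tau,\kappa)=(i-1,j)$ is allowed, and $g(i-1,j)=2(i-1)/j\ge1$. So $\hat q_1\ge3\sigma/4$. If $|\tau-i|\ge\epsilon_0T$, then whichever of $A,B$ contains $i$ has size at least $\epsilon_0T$. In that case $g\le2\ell/(\epsilon_0T-1)\le1/4$ for large $L$, and $\Q\le\sigma/2$. Therefore $|\hat\tau_1-i|<\epsilon_0T$, and $\Omega_y$ occurs.

\emph{Step 4: summing over pairs.} On the same event, $(i,j)$ is the unique maximizer of $|K(Z_s,Z_t)|/(t-s)$ over $t-s\ge m$. Indeed, its ratio is $\sigma$. A pair that shares one index with it has ratio at most $H$, and any other pair has ratio at most $C_1xT$. Thus
$$P\big(\Omega_y,\ (i,j)\text{ is the unique maximizer}\big)\ge\tfrac12P\big((i,j)\text{ is $y$-dominant}\big).$$
The events on the left are disjoint. Summing over $(i,j)$ gives the first inequality.
\end{proof}

We apply this lemma to the data multiplied by $\Theta^{-1/\alpha}$, in which $\Theta>0$ may depend on $T$. This leaves the estimates unchanged, replaces $G(u)$ with $G(\Theta u)$, and divides the divergences by $\Theta$.

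\subsection{Necessary and Sufficient Conditions}

\begin{thm}\label{strong}
Suppose that $m_T=O(T^{1-\delta})$ for some $\delta\in(0,1]$, as is the case for a fixed minimum cluster size. Then
$$e_T/T\to0\ \text{ almost surely}\quad\Longleftrightarrow\quad E(W_a\log^+W_a)<\infty\ \text{ for }a=0,\dots,k .$$
For arbitrary $m_T=o(T)$, the condition on the right is still sufficient, and $\max_aEW_a<\infty$ is necessary.
\end{thm}
\begin{proof}
Sufficiency follows from Lemmas \ref{unif}(ii) and \ref{algo}.

For necessity, note that $G\not\equiv0$, because $F_0\ne F_1$. The function $U/I(U)$ is continuous and nondecreasing, and it tends to infinity. For large $T$, choose $U_T$ with $U_T/I(U_T)=100T^2$. Rescale with $\Theta=100I(U_T)=U_T/T^2$. Then $\int_0^{T^2}G(\Theta u)^2du=1/100$. For the rescaled data, $S(T^2)$ and $\Psi_{T^2}$ are thus at most $1/100$, and $D\le C$ by \eqref{embed} and Lemma \ref{mom}(i). So Lemma \ref{lower} applies with constants $x$ and $y$. In terms of the original function $I$, it gives
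\begin{equation}\label{star}
P(\Omega_y)\ge\frac12EN_y\ge c\,\Big(1-\frac{I(yU_Tm_T/T)}{I(U_T)}\Big)
\end{equation}
for all large $T$, with no condition on the distributions.

Take $T=4^n$, and write $\Omega^{(n)}$, $N^{(n)}$ and $u_n$ for $\Omega_y$, $N_y$ and $U_T$. The count $N^{(n)}$ involves only those $X_{a,s}$ with $(\tau_{a+1}-\tau_a)/3\le s\le\tau_{a+1}-\tau_a$. For large $n\ne n'$ these ranges are disjoint, so the counts are independent. Hence
$$P(\Omega^{(n)}\cap\Omega^{(n')})\le EN^{(n)}\,EN^{(n')}\le4P(\Omega^{(n)})P(\Omega^{(n')}).$$
By \citet{KS}, events that satisfy this inequality and have a divergent sum of probabilities occur infinitely often with probability at least $1/4$. Strong consistency therefore implies
\begin{equation}\label{summable}
\sum_n\Big(1-\frac{I(yu_nm_{4^n}4^{-n})}{I(u_n)}\Big)<\infty .
\end{equation}
Since $m_T=o(T)$, it follows that $\sum_n\{1-I(u_n/32)/I(u_n)\}<\infty$. For large $n$ we then have $I(u_n/32)>I(u_n)/2$, so that
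$$\frac{u_n/32}{I(u_n/32)}<\frac{u_n}{16I(u_n)}=\frac{u_{n-1}}{I(u_{n-1})}.$$
Thus $u_n/32<u_{n-1}$, and $\sum_n\{1-I(u_{n-1})/I(u_n)\}<\infty$. The product of the ratios $I(u_{n-1})/I(u_n)$ is therefore positive, which means that $I(\infty)<\infty$.

Consequently, $u_n\sim100I(\infty)16^n$. If $m_T=O(T^{1-\delta})$, then \eqref{summable} shows that the integrals of $G^2$ over $[u_n2^{-\delta n},u_n]$ have a finite sum. The number of these intervals that contain a large $u$ is at least a positive multiple of $\log u$. This proves \eqref{LlogL}.
\end{proof}

For consistency in probability, we assume only that the population criterion is finite.

\begin{thm}\label{weak}
Suppose that the divergences are finite. Then $e_T/T\to0$ in probability if and only if
$$\int_{Tm_T}^{T^2}P(W_a>u)\,du\to0\quad\text{for }a=0,\dots,k .$$
\end{thm}
\begin{proof}
The condition is equivalent to $\rho_T\to0$. Sufficiency follows from Lemmas \ref{unif}(i) and \ref{algo}, by passing to almost surely convergent subsequences.

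Suppose that $\rho_T\not\to0$. We first find sample sizes $T\to\infty$ and scales $\Theta$, bounded away from zero, such that
\begin{equation}\label{scales}
\sup_{u\le T^2}uG(\Theta u)^2\le\frac1{100},\qquad\liminf J_T(y)>0\ \text{ for each fixed }y\ge1,
\end{equation}
in which $J_T(y)=\int_{yTm}^{T^2}G(\Theta u)^2du$.

If $uG(u)^2\to0$, take $\Theta=1\vee100S(\infty)$, and take sample sizes along which $\rho_T$ is bounded away from zero. Then $\Theta J_T(y)\ge\rho_T-\int_{Tm}^{\Theta yTm}G^2=\rho_T-o(1)$, as required.

Otherwise, there are $c_0>0$ and values $U\to\infty$ with $UG(U)^2\ge c_0S(U)$. This is immediate if $S$ is bounded. If it is unbounded, take near-maximizers of $uG(u)^2$ on growing intervals. Put $T=\lfloor\{U/(100S(U))\}^{1/2}\rfloor$ and $\Theta=U/T^2\ge100S(U)$. Since $S(U)/U\le G(U)^2/c_0\to0$, we have $T\to\infty$ and $\Theta\sim100S(U)$. Eventually $J_T(y)\ge T^2G(U)^2/2\ge c_0/201$, so \eqref{scales} holds again.

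For the rescaled data, Lemma \ref{mom}(iii) and the finiteness of the divergences show that $D$ is bounded, say by $D_0\ge1/\eta$. By \eqref{scales},
$$\Psi_{T^2}(xTm)\le J_T(x)+1/\eta,\qquad J_T(Lx)\ge J_T(x)-\log L .$$
Since $J_T$ is continuous and nonincreasing, there is an $x_T$ with $x_T=D_0+J_T(x_T)$. Lemma \ref{lower} gives
$$P(e_T\ge\epsilon_0T)\ge cJ_T(Lx_T)/x_T .$$
The ratio $J_T(Lx_T)/x_T$ tends to $1$ along any subsequence with $x_T\to\infty$. By \eqref{scales}, it stays away from zero along any subsequence on which $x_T$ is bounded. So $P(e_T\ge\epsilon_0T)$ does not tend to zero.
\end{proof}

\begin{cor}\label{power}
Let $m_T=O(T^{1-\delta})$ for some $\delta>0$, and suppose that $\max_aP(|X_a|>r)\asymp r^{-\beta}$ as $r\to\infty$. If $\beta>\alpha/2$, then $e_T/T\to0$ almost surely. If $\beta\le\alpha/2$, then $e_T/T$ does not tend to zero even in probability, whether or not the divergences are finite.
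\end{cor}
\begin{proof}
Here $G(u)^2\asymp u^{-2\beta/\alpha}$, so \eqref{LlogL} holds if $\beta>\alpha/2$. If $\beta<\alpha/2$, then $I(U)\asymp U^{1-2\beta/\alpha}$, and the ratio in \eqref{star} tends to zero. If $\beta=\alpha/2$, then both $I(U_T)$ and $I(U_T)-I(yU_Tm_T/T)$ are of exact order $\log T$. In either case the right side of \eqref{star} stays away from zero.
\end{proof}

The two modes of consistency separate at the boundary. Suppose that $G(u)\asymp u^{-1/2}(\log u)^{-r}$ with $r>0$, and that the divergences are finite. With fixed $m$, strong consistency holds exactly when $r>1$, and consistency in probability exactly when $r>1/2$. With $m_T\sim T/\log T$, consistency in probability holds for every $r>0$.

Lemma \ref{algo}, and with it the sufficiency statements, applies unchanged to ordinary bisection. There the limit points of $\hat\tau_1/T$ maximize $q(0,\cdot,1)$, which is the conclusion of Theorem 8 of \citet{MJ}. When $\kappa$ is free, the first change found can be a different one. For example, let $F_0=F_2$, $\|\phi_0-\phi_1\|=1$ and $(\gamma_1,\gamma_2)=(\frac14,\frac12)$. Then $q(0,\frac14,1)=\frac1{48}$ and $\max_yq(0,\frac12,y)=q(0,\frac12,1)=\frac1{16}$, while $q(0,\frac14,\frac12)=\frac18$.

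\section{Rate of Convergence}\label{ratesec}

By Theorem \ref{strong}, the next result covers every case in which E-Divisive is strongly consistent. Since $EW_a\le(E|X_a|^{\alpha/2})^2$, it also covers all distributions with a moment of order $\alpha/2$.

\begin{thm}\label{rate}
If $EW_a<\infty$ for all $a$, then $e_T=O_P(1)$.
\end{thm}
\begin{proof}
Take $U=\infty$ and $\mu_*=0$. It suffices to show that $P(e_T\ge r_T)\to0$ for every sequence $r_T\to\infty$. A \emph{window} is an interval $(\tau_a,\tau_a+r]$ or $(\tau_a-r,\tau_a]$ with $1\le a\le k$ and $r_T\le r\le\epsilon_0T$. Put
$$Y_t=T^{-1}\max_{A\not\ni t}\Big|\sum_{i\in A}\ip{\xi_i}{\Phi(Z_t)}\Big|.$$
We claim that, for each $a'$, the averages over a window of
\begin{equation}\label{window}
\ip{\mu_{a'}}{\xi_t},\qquad|\ip{\mu_{a'}}{\xi_t}|-E|\ip{\mu_{a'}}{\xi_t}|,\qquad Y_t
\end{equation}
tend to zero in probability, uniformly over windows. For the first two, apply the strong law to the observations read outward from $\tau_a$.

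For the third, $\ip{\xi_i}{\Phi(Z_t)}=K(Z_i,Z_t)-E\{K(Z_i,Z_t)|Z_t\}$. Fix $h>0$, and split $K$ into $K^h=K\one\{|K|>h\}$ and a bounded part. Apply the inequality of \citet{Hoef} given $Z_t$, and take a union bound over $t$ and $A$. This shows that the bounded part contributes $o_P(1)$ to $\max_tY_t$. The contribution of $K^h$ to $Y_t$ is at most
$$T^{-1}\sum_{i\ne t}\big[|K^h(Z_i,Z_t)|+E\{|K^h(Z_i,Z_t)|\mid Z_t\}\big].$$
As $t$ ranges over one segment, these variables are exchangeable, and their mean is at most $C\Psi_\infty(h)$. Applying \eqref{exch} and letting $h\to\infty$ proves the claim.

Every subsequence of sample sizes has a further subsequence along which the claim and Lemma \ref{unif}(i),(iii) hold almost surely. Fix a sample path on which they hold, and suppose that $e_T\ge r_T$ infinitely often. By Lemmas \ref{convex} and \ref{algo}, we may pass to a subsequence such that, for some fixed $j$ and $a$,
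$$(\hat s_j,\hat\tau_j,\hat\kappa_j)/T\to(s,\gamma_a,y),\qquad|\hat\tau_j-\tau_a|\ge r_T,$$
and $\gamma_a\in(s,y)$ maximizes $q(s,\cdot,y)$ with a positive value.

Suppose first that $\hat\tau_j>\tau_a$. For $t$ in the window $(\tau_a,\hat\tau_j]$, the intervals $A=(\hat s_j,t-1]$ and $B=(t,\hat\kappa_j]$ have sizes of order $T$. By Lemma \ref{unif}(iii), uniformly in $t$,
$$V(A\cup\{t\})-V(A)=\frac{2\sum_{i\in A}K(Z_i,Z_t)-V(A)}{|A|}=2\ip{\bar\nu_A}{\mu_a+\xi_t}-\|\bar\nu_A\|^2+O(Y_t)+o(1).$$
The same holds for $B$. Apart from the factor $1-1/(\hat\kappa_j-\hat s_j)$, the increment $\Q(\hat s_j,t,\hat\kappa_j)-\Q(\hat s_j,t-1,\hat\kappa_j)$ therefore equals
$$\|\bar\nu_B-\mu_a\|^2-\|\bar\nu_A-\mu_a\|^2+2\ip{\bar\nu_A-\bar\nu_B}{\xi_t}+O(Y_t)+o(1).$$
The vectors $\bar\nu_A$ and $\bar\nu_B$ are combinations of $\mu_0,\dots,\mu_k$, with coefficients that converge to constants uniformly over the window. By \eqref{window} and \eqref{deriv}, the average increment tends to the right derivative of $q(s,\cdot,y)$ at $\gamma_a$. This is negative by Lemma \ref{convex}. Hence $\Q(\hat s_j,\hat\tau_j,\hat\kappa_j)<\Q(\hat s_j,\tau_a,\hat\kappa_j)$ eventually, which contradicts the definition of $\hat\tau_j$.

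If $\hat\tau_j<\tau_a$, the average increment over $(\hat\tau_j,\tau_a]$ tends in the same way to the left derivative. This is positive, and gives the same contradiction.
\end{proof}

This order cannot be improved in general. If $F_{a-1}$ and $F_a$ are not mutually singular, no procedure can distinguish $\tau_a$ from $\tau_a+1$ with both error probabilities tending to zero.

\section{The Number of Change Points}\label{numbersec}

\begin{thm}\label{number}
Suppose that \eqref{LlogL} holds. Then $P(\hat k=k)\to1$ for the threshold rule. If adjacent distributions are mutually absolutely continuous, the same is true for the permutation rule with $R=R_T\to\infty$ and level $p=p_T\to0$, provided that $p_T\ge1/\log T$.
\end{thm}
\begin{proof}
Take $U=\infty$. By \eqref{LlogL}, $\Psi_\infty(v)\le v^{-\eta/2}I(\infty)+\int_{\sqrt v}^\infty G^2=o(1/\log v)$. For every $\epsilon>0$, Lemma \ref{maxineq} therefore gives
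\begin{equation}\label{logs}
P(\Xi>\epsilon T/\log T)\to0,\qquad P(\Xi>\epsilon T)=o(1/\log T),
\end{equation}
uniformly over nonrandom rearrangements of the sample. By Lemmas \ref{unif} and \ref{algo}, $P(\min_{j\le k}\hat q_j\ge q_0T/2)\to1$. By Theorem \ref{rate}, we may restrict attention to the event $e_T\le M$, with $M$ fixed and large. On this event, the partitions used in the first $k+1$ steps belong to a nonrandom family whose size is bounded in $T$. By a union bound, it suffices to treat one nonrandom partition at a time.

\emph{The threshold rule.} The first $k$ estimates are accepted with probability tending to one. At step $k+1$, consider the cluster that approximates segment $a$, and take $\mu_*=\mu_a$. Then $\nu_t=0$ for all but at most $2M$ of its times. Uniformly over its subintervals, $V_\nu=O(1)$, and $V_{\nu\xi}=O_P(1)$ by \eqref{HL} applied at each exceptional time. By \eqref{QV}, \eqref{dec} and \eqref{logs}, $\hat q_{k+1}=o_P(T/\log T)$.

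\emph{The permutation rule at steps $j\le k$.} Consider one random permutation within the clusters. In each cluster, let $\mu_*$ be the average of $\mu_{a(t)}$ over that cluster. We use Hoeffding's inequality for sampling without replacement. Outside an event of probability $CT^2\exp(-2T^{1/4})$, every subinterval of length at least $\sqrt T$ contains each segment label in a proportion within $T^{-1/8}$ of that of its cluster. In the permuted sample,
$$V_\nu(A)+2V_{\nu\xi}(A)=\sum_{t\in A}\ip{\bar\nu_{A\setminus\{t\}}}{\nu_t+2\xi_t}.$$
The vector $\bar\nu_{A\setminus\{t\}}$ is a combination of the $\mu_a$. Its coefficients are at most $1$ in absolute value, and at most $2T^{-1/8}$ if $|A|\ge\sqrt T$. With $\zeta_t=1+\sum_a|\ip{\mu_a}{\xi_t}|$, the display is thus bounded, for all $A$, by a fixed multiple of
$$\chi_T=T^{-1/8}\sum_{t\le T}\zeta_t+T^{3/4}+\sum_{t\le T}\zeta_t\one\{\zeta_t>T^{1/4}\}.$$
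This variable does not depend on the permutation, and $E\chi_T=o(T)$. Apply \eqref{logs} conditionally on the permutation. For small $\epsilon>0$, we obtain
$$P\big(\hat q_j^{(r)}\ge q_0T/2,\ \chi_T\le\epsilon T\big)=o(1/\log T)=o(p_T).$$
By Markov's inequality, the proportion of permutations with $\hat q_j^{(r)}\ge q_0T/2$ is less than $p_T$ with probability tending to one. So $\hat\tau_j$ is accepted.

\emph{The permutation rule at step $k+1$.} Let $P_0$ be the law of independent observations that have distribution $F_a$ throughout the $a$th cluster of the given partition. Under $P_0$, the observed and permuted statistics are exchangeable. The probability of acceptance is then at most $p_T+1/(R_T+1)\to0$. The true law has a density with respect to $P_0$, which is a product of at most $kM$ likelihood ratios of adjacent distributions. The $P_0$-distribution of this density belongs to a finite family that does not depend on $T$. These densities are therefore uniformly integrable, and the true probability of acceptance also tends to zero.
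\end{proof}

\section{Conclusion}\label{concl}

The consistency of E-Divisive is governed by the smaller of two independent observations. With a fixed minimum cluster size, strong consistency is equivalent to $E(W_a\log^+W_a)<\infty$ in every segment. Whenever it holds, the location errors are bounded in probability, and a threshold recovers the number of changes. For data with tail index $\beta$, the exponents $\alpha\in(0,2)$ that give consistent estimates are exactly those below $2\beta$.

Some questions remain. As in \citet{MJ}, the observations are independent, and the dimension and the number of changes are fixed. Our necessity results use the search over $\kappa$, and are not claimed for ordinary bisection. We have not shown that $EW_a<\infty$ is necessary for bounded errors. Our result for the permutation rule requires mutually absolutely continuous distributions and a vanishing level.

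\begin{thebibliography}{99}
\bibitem[Ben Hariz et al.(2007)]{BWZ} Ben Hariz, S., Wylie, J. J., and Zhang, Q. (2007), ``Optimal Rate of Convergence for Nonparametric Change-Point Estimators for Nonstationary Sequences,'' \emph{Annals of Statistics}, 35, 1802--1826.
\bibitem[Boniece et al.(2023)]{BHT} Boniece, B. C., Horv\'ath, L., and Trapani, L. (2023), ``On Changepoint Detection in Functional Data Using Empirical Energy Distance,'' arXiv:2310.04853.
\bibitem[D\"oring(2010)]{Dor} D\"oring, M. (2010), ``Multiple Change-Point Estimation with $U$-Statistics,'' \emph{Journal of Statistical Planning and Inference}, 140, 2003--2017.
\bibitem[D\"umbgen(1991)]{Dum} D\"umbgen, L. (1991), ``The Asymptotic Behavior of Some Nonparametric Change-Point Estimators,'' \emph{Annals of Statistics}, 19, 1471--1495.
\bibitem[Garreau and Arlot(2018)]{GA} Garreau, D., and Arlot, S. (2018), ``Consistent Change-Point Detection with Kernels,'' \emph{Electronic Journal of Statistics}, 12, 4440--4486.
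\bibitem[Hoeffding(1963)]{Hoef} Hoeffding, W. (1963), ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.
\bibitem[Janson(2019)]{Janson} Janson, S. (2019), ``On Distance Covariance in Metric and Hilbert Spaces,'' arXiv:1910.13358.
\bibitem[Kochen and Stone(1964)]{KS} Kochen, S., and Stone, C. (1964), ``A Note on the Borel--Cantelli Lemma,'' \emph{Illinois Journal of Mathematics}, 8, 248--251.
\bibitem[Lyons(2013)]{Lyons} Lyons, R. (2013), ``Distance Covariance in Metric Spaces,'' \emph{Annals of Probability}, 41, 3284--3305; errata (2018), 46, 2400--2405.
\bibitem[Madrid Padilla et al.(2019)]{PYWR} Madrid Padilla, O. H., Yu, Y., Wang, D., and Rinaldo, A. (2019), ``Optimal Nonparametric Multivariate Change Point Detection and Localization,'' arXiv:1910.13289.
\bibitem[Matteson and James(2014)]{MJ} Matteson, D. S., and James, N. A. (2014), ``A Nonparametric Approach for Multiple Change Point Analysis of Multivariate Data,'' \emph{Journal of the American Statistical Association}, 109, 334--345. Numbering follows arXiv:1306.4933.
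\bibitem[McGonigle and Cho(2023)]{MC} McGonigle, E. T., and Cho, H. (2023), ``Nonparametric Data Segmentation in Multivariate Time Series via Joint Characteristic Functions,'' arXiv:2305.07581.
\bibitem[Sejdinovic et al.(2013)]{SSGF} Sejdinovic, D., Sriperumbudur, B., Gretton, A., and Fukumizu, K. (2013), ``Equivalence of Distance-Based and RKHS-Based Statistics in Hypothesis Testing,'' \emph{Annals of Statistics}, 41, 2263--2291.
\bibitem[Song(2026)]{Song} Song, H. (2026), ``Nonparametric Change-Point Detection for Modern Data: Representations and Statistical Guarantees,'' arXiv:2611.32158.
\bibitem[Sz\'ekely and Rizzo(2005)]{SR} Sz\'ekely, G. J., and Rizzo, M. L. (2005), ``Hierarchical Clustering via Joint Between-Within Distances: Extending Ward's Minimum Variance Method,'' \emph{Journal of Classification}, 22, 151--183.
\bibitem[Venkatraman(1992)]{Ven} Venkatraman, E. S. (1992), \emph{Consistency Results in Multiple Change-Point Problems}, Ph.D. thesis, Stanford University.
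\end{thebibliography}

\end{document}
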